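# Turnover in Interbank Lending Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interbank lending games of Tong, de Keijzer, Wang and Ventre, $m$ lenders with limited budgets spread cash over $n$ borrowers whose interest rates fall linearly with supply. Best responses are known to lead this market to its equilibrium. We ask how much cash is lent and recalled on the way. Suppose that the initial rates lie in the central bank's corridor and that lenders move one at a time, in any order and with any step sizes in $(0,1]$. We prove that the worst-case turnover is $\Theta(m(1+\log\min\{m,n\}))$ times the total demand. The logarithm is caused by the budgets: when they are too large to bind, the worst case is $\Theta(m)$. Uniformly random order with a constant step size gives $O(\log m)$ in expectation. The upper bound rests on a new convex potential, built from cumulative residual entropy, which decreases at every move by at least the cash moved per unit of total demand.

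## 1 Introduction

An interbank market reaches its equilibrium by trading. A bank that finds a better rate recalls cash from one counterparty and places it with another. Both rates then change, and other banks revise their loans in turn. Every revision has to be negotiated and settled, and every revision moves the rates that the central bank is trying to steady. Two adjustment processes with the same end point can therefore place very different burdens on the market.

Tong, de Keijzer, Wang and Ventre [15] model this market as a game in which each borrower's rate is determined by its supply, its demand and an interest rate corridor. They show that the equilibrium is unique and that several forms of best-response dynamics converge to it. Their potential function bounds the sum of the *squares* of the adjustments. This leaves open how large the sum of the adjustments can be when nobody controls the order of moves.

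We call this sum the *turnover*. Up to scaling, it is also the total variation of the interest rates, averaged over borrowers in proportion to demand. We determine its worst case up to a constant factor. One might expect small budgets to limit turnover, since a bank with little cash has little to move. In the worst case they increase it.

### 1.1 Our Contributions

Section 2 defines turnover and rewrites a best response as an exchange between a lender and the unmet demand. Let $D$ be the total demand. In Section 3, we prove that every asynchronous best-response trajectory that starts with all rates in the corridor has turnover at most
$$D\bigl(m+(4m+6)\ln\min\{m+1,n\}\bigr).$$
This holds for all budgets, demands, orders of moves and step sizes in $(0,1]$. The bound extends to continuous time and, with a factor measuring the initial oversupply, to arbitrary initial profiles.

The difficulty is that a budget couples the borrowers, so that a loan may be recalled because of a change elsewhere in the market. We introduce a nonlinear transform under which a best response becomes a family of scalar averaging steps, up to an error. We then show that this error is paid for by a decrease in entropy.

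In Section 4, we compare schedules. When every budget is at least $D/2$, the worst case from the corridor lies between $mD/4$ and $mD/2$, and round-robin order from the empty market already gives the lower bound. For general budgets, we construct games and schedules that match the bound of Section 3 up to a constant factor. Finally, uniformly random order with a constant step size has expected turnover at most $8D(1+\ln m)$ from the corridor.

### 1.2 Related Work

Lending games are potential games in the sense of Monderer and Shapley [9], and they are multi-market Cournot games with capacities. Zhang and Ghanem [17] study such oligopolies with equal capacities. Liu et al. [7] classify the oscillations of simultaneous best responses in one linear market. For the related splittable routing games, Mertzios [8] bounds the convergence time for two players, and Brun et al. [2] prove convergence on parallel links with linear latencies. These papers concern the limit of the dynamics or the time needed to approach it. We know of no earlier turnover bound for lending games.

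The closest results on distance travelled concern projections and averaging. Güntürk and Thao [6] prove that relaxed projections onto a regular family of subspaces have summable displacements in any order. Bauschke and Tung [1] extend this to polyhedral cones. These theorems concern a fixed family of sets, whereas we seek the sharp dependence on the number of players, uniformly in the other data. Chazelle [3] bounds the $s$-energy of general averaging systems. For $s=1$ it measures total movement, and its worst case is exponential in the number of agents.

For scalar transfers that conserve the total, the sum of pairwise differences is a classical potential. Its monotonicity goes back to Dalton [4], and it is used in load balancing [5]. It settles the case of non-binding budgets, and we use it as an ingredient. Rabani et al. [10] study a related measure of total movement, the local divergence.

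We also use the cumulative residual entropy of Rao et al. [11]. Controlling a nonlinear map by a convex function follows the idea of delta-convex mappings [16]. The geometric rate that we use for random order is a standard coordinate descent argument [12], and a gap in running time between cyclic and random order is known from Sun and Ye [14]. The layer-cake representation behind our transform is familiar from Choquet integration [13].

## 2 Preliminaries

### 2.1 Lending Games

A lending game has lenders $L=\{1,\dots,m\}$ with budgets $c_i>0$, borrowers $B=\{1,\dots,n\}$ with demands $d_j>0$, and corridor rates $r_{\min}<r_{\max}$.

**Strategies and utility.** Lender $i$ chooses a portfolio $s_i\in\mathbb R^n_{\ge0}$ with $\sum_j s_{ij}\le c_i$. Rates and utilities are
$$r_j(\boldsymbol s)=r_{\max}-(r_{\max}-r_{\min})\frac{\sum_i s_{ij}}{d_j},\qquad u_i(\boldsymbol s)=\sum_j\bigl(r_j(\boldsymbol s)-r_{\min}\bigr)s_{ij}.$$

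**Normalisation.** Put $D=\sum_jd_j$, $w_j=d_j/D$ and $\kappa_i=c_i/D$. For $z\in\mathbb R^n$ and $E\subseteq B$, write
$$\bar z=\sum_jw_jz_j,\qquad |z|_1=\sum_jw_j|z_j|,\qquad |z|_2^2=\sum_jw_jz_j^2,\qquad w(E)=\sum_{j\in E}w_j.$$
Positive parts and inequalities between vectors are coordinatewise. Define
$$x_{ij}=s_{ij}/d_j,\qquad x_0=\mathbf 1-\sum_{i\in L}x_i.$$
The vector $x_0$ is the unmet fraction of demand, and $r_j=r_{\min}+(r_{\max}-r_{\min})x_{0j}$. A profile is *in the corridor* if all its rates lie in $[r_{\min},r_{\max}]$, that is, if $x_0\ge0$.

In this notation, the exact potential of [15] is
$$\Phi=\tfrac12(r_{\max}-r_{\min})D\,(1-Q),\qquad Q=\sum_{k=0}^m|x_k|_2^2.$$
It is strictly concave, and its maximiser $\boldsymbol s^*$ is the unique pure Nash equilibrium.

### 2.2 Best Responses and Turnover

**Lemma 2.1.** *Let $a=x_0+x_i$. The normalised best response of lender $i$ is the unique vector of the form*
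$$y=(a/2-\mu\mathbf 1)^+\quad\text{with}\quad \mu\ge0,\quad \bar y\le\kappa_i,\quad \mu(\kappa_i-\bar y)=0.$$
*It is a Lipschitz function of the profile. Moving towards it keeps a profile in the corridor. If the profile is in the corridor and $c_i\ge D/2$, then $y=a/2$.*

*Proof.* The vector $a$ does not depend on the strategy of $i$. The utility of playing $y$ is a positive multiple of $|a/2|_2^2-|y-a/2|_2^2$. Hence the best response is the projection of $a/2$ onto $\{y\ge0:\bar y\le\kappa_i\}$, and the stated conditions are its optimality conditions. In the corridor $0\le a\le\mathbf 1$, so $a-y\ge0$ and $\bar a/2\le1/2$. ∎

Write $\mathrm{BR}_i(\boldsymbol s)$ for the best response in cash units. A *trajectory* is a finite or infinite sequence $\boldsymbol s^0,\boldsymbol s^1,\dots$ in which, at time $t$, one lender $i=i_t$ moves to
$$s_i^{t+1}=s_i^t+\alpha_t\bigl(\mathrm{BR}_i(\boldsymbol s^t)-s_i^t\bigr),\qquad \alpha_t\in(0,1].$$
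A step with $\alpha_t=1$ is *full*. The eager and randomised dynamics of [15] produce trajectories in this sense. The *turnover* of a trajectory is
$$T=\sum_t\sum_{i,j}|s^{t+1}_{ij}-s^t_{ij}|=D\sum_t|x_{i_t}^{t+1}-x_{i_t}^t|_1.$$
Since one lender moves at a time,
$$\sum_t\sum_jw_j\,|r_j(\boldsymbol s^{t+1})-r_j(\boldsymbol s^t)|=(r_{\max}-r_{\min})\,T/D.$$
Let $W(m,n)$ be the supremum of $T/D$ over all games with $m$ lenders and $n$ borrowers and all trajectories that start in the corridor.

For $\xi\in\mathbb R^{m+1}$, let $\Gamma(\xi)=\sum_{k<k'}|\xi_k-\xi_{k'}|$.

**Lemma 2.2.** *Changing one entry of $\xi$ by $\varepsilon$ changes $\Gamma$ by at most $m|\varepsilon|$. If two entries move towards each other by $\varepsilon\ge0$ each, without crossing, then $\Gamma$ decreases by at least $2\varepsilon$.*

*Proof.* Each entry occurs in $m$ terms. In the second claim, the distance between the two entries decreases by $2\varepsilon$. By convexity, the sum of their distances to any third entry does not increase. ∎

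## 3 Turnover Analysis

In this section, we construct a potential whose decrease pays for the turnover of every move.

### 3.1 Decoupling the Borrowers

Let $J$ range over all finite sequences of borrowers, with repetitions allowed. Give these sequences the weights
$$\nu(\emptyset)=1,\qquad \nu(j_1,\dots,j_\ell)=\frac1\ell\,w_{j_1}\cdots w_{j_\ell}\quad(\ell\ge1).$$
For a real family $f=(f_J)$, let $\|f\|=\sum_J\nu(J)|f_J|$. The nonempty sequences that avoid a nonempty set $E$ have total weight
$$\sum_{\ell\ge1}\frac{(1-w(E))^\ell}{\ell}=\ln\frac1{w(E)}.\tag{1}$$

For $z\ge0$, define the family $F(z)$ by
$$F_J(z)=\sum_{h\in B}w_h\Bigl(z_h-\max_{j\in J}z_j\Bigr)^+,$$
where the empty maximum is $0$. Thus $F_J(z)$ is the mass of $z$ above the highest level seen in $J$. We have $0\le F_J(z)\le\bar z=F_\emptyset(z)$, and
$$F_J(z)=\int_0^\infty F_J(\mathbf 1_{\{z>t\}})\,dt,\qquad F_J(\mathbf 1_E)=\begin{cases}w(E)&\text{if }J\text{ avoids }E,\\0&\text{otherwise.}\end{cases}\tag{2}$$
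Let $\eta(t)=t\ln(1/t)$, with $\eta(0)=0$. By (1) and (2),
$$H(z):=\sum_{J\ne\emptyset}\nu(J)F_J(z)=\int_0^\infty\eta\bigl(w(\{z>t\})\bigr)\,dt.\tag{3}$$
This is the cumulative residual entropy of $z$ under $w$. It vanishes exactly when $z$ is constant, which for a lender means lending in proportion to demand. Note that $\|F(z)\|=H(z)+\bar z$.

A *ranking* $\sigma$ is a linear order $\succ$ on $B$. It *sorts* $z$ if $h\succ j$ implies $z_h\ge z_j$. For $z\in\mathbb R^n$, put $F^\sigma_\emptyset(z)=\bar z$. For nonempty $J$ with highest-ranked member $j$, put
$$F_J^\sigma(z)=\sum_{h\succ j}w_h(z_h-z_j).$$
Let $H^\sigma(z)=\sum_{J\neq\emptyset}\nu(J)F^\sigma_J(z)$. This sum converges absolutely by (1), since its terms vanish when $J$ contains the top-ranked borrower. The maps $F^\sigma$ and $H^\sigma$ are linear, and they agree with $F$ and $H$ on nonnegative vectors sorted by $\sigma$.

Under $F$, the budget acts on each coordinate separately.

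**Lemma 3.1.** *Let $a\ge0$, and let $y$ be as in Lemma 2.1. Every ranking that sorts $a$ also sorts $y$ and $a-y$. Moreover, for every $J$,*
$$F_J(y)=\min\{\kappa_i,\,F_J(a)/2\},\qquad F_J(a-y)=F_J(a)-F_J(y).$$

*Proof.* Both $y_j$ and $a_j-y_j$ are nondecreasing functions of $a_j$. This proves the first claim, and the last identity follows from the linearity of $F^\sigma$.

Let $\theta=\max_{j\in J}a_j\ge0$, so that $\max_{j\in J}y_j=(\theta/2-\mu)^+$. If $\theta/2\ge\mu$, then $F_J(a)/2=F_J(y)\le\bar y\le\kappa_i$. If $\theta/2<\mu$, then $\mu>0$ and $y\le(a-\theta\mathbf 1)^+/2$. Hence $F_J(y)=\bar y=\kappa_i\le F_J(a)/2$. ∎

The vectors $x_0$ and $x_i$ need not rank the borrowers alike, so $F(x_0+x_i)$ may differ from $F(x_0)+F(x_i)$. Part (b) of the next lemma bounds such errors by entropy. Part (a) recovers turnover from the transform.

**Lemma 3.2.** *For every ranking $\sigma$:*

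*(a) $|f|_1\le2\|F^\sigma(f)\|$ for all $f\in\mathbb R^n$;*

*(b) $\|F(z)-F^\sigma(z)\|\le3\bigl(H(z)-H^\sigma(z)\bigr)$ for all $z\ge0$.*

We prove this in Appendix A.

### 3.2 A Potential for Turnover

For nonnegative vectors $z_0,\dots,z_m$, define
$$\Psi(z_0,\dots,z_m)=G+(3m+6)\sum_{k=0}^mH(z_k)+(5m+7)\sum_{k=0}^m\bar z_k,$$
where
$$G=\sum_{k<k'}\|F(z_k)-F(z_{k'})\|=\sum_J\nu(J)\,\Gamma\bigl(F_J(z_0),\dots,F_J(z_m)\bigr).$$
For a profile, let $\Psi(\boldsymbol s)=\Psi(x_0^+,x_1,\dots,x_m)$. The last sum in $\Psi$ equals $1$ throughout the corridor and is needed only to handle oversupply.

**Lemma 3.3.** *The function $\Psi(z_0,\dots,z_m)$ is convex. Replacing one argument $z$ by $z'$ with $0\le z'\le z$ decreases it by at least $|z-z'|_1$. Consequently, $\Psi(\boldsymbol s)$ is a convex function of the profile.*

We prove this in Appendix B.

**Theorem 3.4.** *At every step of every trajectory,*
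$$\Psi(\boldsymbol s^t)-\Psi(\boldsymbol s^{t+1})\ge|x_{i_t}^{t+1}-x_{i_t}^t|_1.$$

*Proof.* By convexity, it suffices to consider a full step, in which lender $i$ moves from $x_i$ to $y$. Put
$$p=x_0^+,\qquad a=(x_0+x_i)^+,\qquad x=a-p.$$
Then $0\le x\le x_i$. Since $\mu\ge0$, the formula of Lemma 2.1 for $y$ also holds with this $a$. After the step, arguments $0$ and $i$ of $\Psi$ are $a-y$ and $y$.

Replacing $x_i$ by $x$ decreases $\Psi$ by at least $|x_i-x|_1$, by Lemma 3.3. It remains to show that replacing $(p,x)$ by $(a-y,y)$ decreases $\Psi$ by at least $|y-x|_1$.

Let $\sigma$ sort $a$, and put
$$\Delta=H(p)+H(x)-H(a)=\bigl(H(p)-H^\sigma(p)\bigr)+\bigl(H(x)-H^\sigma(x)\bigr).$$
By Lemma 3.2(b), both brackets are nonnegative, and
$$\|F(a)-F(p)-F(x)\|\le3\Delta,\qquad\|F(x)-F^\sigma(x)\|\le3\Delta.\tag{4}$$
By Lemma 3.1, $H(a-y)+H(y)=H(a)$. Thus the replacement decreases $\sum_kH(z_k)$ by $\Delta$. It leaves $\sum_k\bar z_k$ unchanged.

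To estimate $G$, we make the replacement in two stages for each $J$. First, change entry $0$ from $F_J(p)$ to $F_J(a)-F_J(x)$. By Lemma 2.2 and (4), this increases $G$ by at most $3m\Delta$ in total.

Entries $0$ and $i$ now have midpoint $F_J(a)/2$. Since $F_J(x)\le\bar x\le\kappa_i$, the number $F_J(y)=\min\{\kappa_i,F_J(a)/2\}$ lies between $F_J(x)$ and this midpoint. In the second stage, the two entries therefore reach their final values by moving towards each other without crossing. By Lemma 2.2, this decreases $G$ by at least $2\|F(y)-F(x)\|$.

The total decrease in $\Psi$ is at least
$$2\|F(y)-F(x)\|+6\Delta\ \ge\ 2\|F(y)-F^\sigma(x)\|\ =\ 2\|F^\sigma(y-x)\|\ \ge\ |y-x|_1.$$
Here we used (4), the fact that $\sigma$ sorts $y$, and Lemma 3.2(a). ∎

### 3.3 The Upper Bound

**Theorem 3.5.** *Let $\lambda=\ln\min\{m+1,n\}$. Every trajectory that starts in the corridor satisfies*
$$\frac TD\ \le\ m+(4m+6)\sum_{k=0}^mH(x_k^0)\ \le\ m+(4m+6)\lambda.$$
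*For an arbitrary initial profile, let $\omega=\max\{1,\max_j\sum_is^0_{ij}/d_j\}$. Then*
$$T/D\le\omega\bigl((4m+6)\lambda+6m+7\bigr).$$

*Proof.* Every profile satisfies $x_0^++\sum_ix_i\ge\mathbf 1$, and hence $\Psi\ge5m+7$. Summing Theorem 3.4 over time gives
$$T/D\le\Psi(\boldsymbol s^0)-(5m+7).$$

Suppose that $z_0,\dots,z_m\ge0$ sum to $\mathbf 1$. Then $G\le m\sum_k\|F(z_k)\|=m+m\sum_kH(z_k)$, so
$$\Psi(z_0,\dots,z_m)\le(4m+6)\sum_kH(z_k)+6m+7.$$
The integral in (3) now runs over $[0,1]$, and Jensen's inequality gives $H(z_k)\le\eta(\bar z_k)$. Hence $\sum_kH(z_k)\le\ln(m+1)$. Also $\eta(w(E))\le\sum_{j\in E}\eta(w_j)$, so $H(z_k)\le\sum_jz_{kj}\eta(w_j)$. Hence $\sum_kH(z_k)\le\sum_j\eta(w_j)\le\ln n$. This proves the first claim.

For the second claim, raise argument $0$ of $\Psi(\boldsymbol s^0)$ to $\omega\mathbf 1-\sum_ix_i^0$. This does not decrease $\Psi$, and the arguments now sum to $\omega\mathbf 1$. Since $\Psi$ is positively homogeneous, the estimates above apply after division by $\omega$. ∎

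**Corollary 3.6.** *The same bounds hold for the turnover $\int_0^\infty\sum_{i,j}|\dot s_{ij}|\,dt$ of the continuous-time dynamics $\dot s_i=\mathrm{BR}_i(\boldsymbol s)-s_i$, $i\in L$.*

*Proof.* For $0<\varepsilon\le1/m$, the profile $\boldsymbol s+\varepsilon\dot{\boldsymbol s}$ is a convex combination of $\boldsymbol s$ and the $m$ profiles reached by one full step, each of the latter with weight $\varepsilon$. By Lemma 3.3 and Theorem 3.4,
$$\Psi(\boldsymbol s+\varepsilon\dot{\boldsymbol s})\le\Psi(\boldsymbol s)-\varepsilon\sum_{i\in L}|\dot x_i|_1.$$
The map $F$ is linear on each of finitely many closed convex cones covering the orthant, so $\Psi$ is Lipschitz. Thus $\frac d{dt}\Psi\le-\sum_{i\in L}|\dot x_i|_1$ almost everywhere. Integrate and proceed as in Theorem 3.5. ∎

We will also need the following consequence.

**Corollary 3.7.** *Suppose that only the lenders in $I\subseteq L$ move, each infinitely often, with step sizes bounded away from zero. Then the trajectory converges to the unique profile that agrees with $\boldsymbol s^0$ outside $I$ and in which every lender in $I$ plays a best response.*

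*Proof.* Finite turnover implies convergence. Along the times at which $i$ moves, $\mathrm{BR}_i(\boldsymbol s^t)-s_i^t\to0$. By continuity, every $i\in I$ plays a best response in the limit. Adding the first-order conditions of these lenders shows that any such profile maximises $\Phi$ over their joint strategies. Strict concavity gives uniqueness. ∎

## 4 Schedule Analysis

We now compare round-robin, worst-case and random schedules. All trajectories constructed for the lower bounds use full steps.

### 4.1 Round-Robin Order

**Lemma 4.1.** *Let $\delta_0,\dots,\delta_M$ be real numbers with mean $\delta_*$. Repeatedly replace $\delta_0$ and $\delta_i$ by their average, with $i$ cycling through $1,\dots,M$. All entries converge to $\delta_*$. The total distance travelled by $\delta_0$ is at least the initial value of*
$$\Bigl|\sum_{k=0}^M\varphi(k)(\delta_k-\delta_*)\Bigr|,\qquad\text{where }\varphi(k)=\min\{k,M+1-k\}.$$

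*Proof.* After an affine change, the entries are nonnegative and sum to $1$. The process is then a trajectory of a game with one borrower and large budgets, so Corollary 3.7 gives convergence.

Place entry $k$ at vertex $k$ of a cycle of length $M+1$. After each averaging, exchange the labels of the two entries, which now have equal values. Label $0$ is then always immediately followed on the cycle by the next label to move. Each step therefore transfers an amount across one edge, and this amount is the distance travelled by $\delta_0$. Since $\varphi$ changes by at most $1$ along an edge, the $\varphi$-weighted sum of the vertex values changes by at most that amount. Comparing its initial and limiting values proves the bound. ∎

**Proposition 4.2.** *Suppose that $c_i\ge D/2$ for all $i$. Every trajectory that starts in the corridor has $T\le mD/2$. Full steps in round-robin order from $\boldsymbol s^0=0$ give $T\ge mD/4$.*

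*Proof.* By Lemma 2.1, each step moves $x_{0j}$ and $x_{ij}$ towards each other without crossing. Initially $\Gamma(x_{0j},\dots,x_{mj})\le m$. By Lemma 2.2, borrower $j$ contributes at most $md_j/2$ to the turnover.

For the lower bound, apply Lemma 4.1 at each borrower to $(1,0,\dots,0)$, and use $\sum_{k=0}^m\varphi(k)=\lfloor(m+1)^2/4\rfloor\ge m(m+1)/4$. ∎

### 4.2 Worst-Case Order

To gain a logarithmic factor, we let lenders with specialised portfolios diversify along a binary tree. Whenever two of them merge their portfolios, they first push a group of small lenders apart, and the small lenders then trade for a long time. Because their budgets bind, the small lenders can afterwards be drawn entirely to another part of the market and used again.

Some phases of the construction run to a limit, which we justify first. Let $V(\boldsymbol s)$ be the supremum of the turnovers of finite full-step trajectories from $\boldsymbol s$. As a supremum of continuous functions, $V$ is lower semicontinuous. If a full-step trajectory has turnover $T_t$ up to time $t$, then $V(\boldsymbol s^0)\ge T_t+V(\boldsymbol s^t)$. For a trajectory with turnover $T$ and limit $\boldsymbol s^\infty$, it follows that
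$$V(\boldsymbol s^0)\ge T+V(\boldsymbol s^\infty).\tag{5}$$

**The game.** Let $N=2^K$ with $K\ge1$, and let $M$ be a positive multiple of $4$. There are $N$ borrowers, each with demand $9N$, so $D=9N^2$. Regard them as the leaves of a complete binary tree, and call the set of leaves below a node a *block*. For a block $C$, put $e_C=\mathbf 1_C/|C|$, and let $b=\mathbf 1/N$. There are four kinds of lender:

- $M$ *small lenders*, each with budget $c=1/(2M)$ and an empty initial portfolio;
- $N$ *carriers* for each borrower $j$, each with initial portfolio $b+e_{\{j\}}$;
- $(N-1)(K+2)$ *helpers*, each of which moves once;
- one *idle lender*, which never moves.

All lenders other than the small ones have budget $D$. The initial portfolios of the helpers and the idle lender are chosen below.

We work in cash units and write $q=9N\mathbf 1-\sum_is_i$ for the unmet demand. In the corridor, a lender with budget $D$ averages its portfolio with $q$. A small lender moves to $((q+s_i)/2-\mu\mathbf 1)^+$, with $\mu$ determined by its budget as in Lemma 2.1. A profile is *focused on* $C$ if $q=b+e_C$ and every small lender holds $c\,e_C$.

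**Lemma 4.3.** *Let $C$ be a block with halves $A$ and $A'$. Suppose that the profile is focused on $C$, and that two carriers hold $b+e_A$ and $b+e_{A'}$. There are finitely many phases, with total turnover at least $M/16$, after which both carriers hold $b+e_C$, while $q$ and all other portfolios are as before.*

**Lemma 4.4.** *Suppose that $0\le q\le\mathbf 1$, and let $C$ be a block with $|C|\ge2$. The profile can be focused on $C$ in finitely many phases, using only the small lenders and $K+2$ helpers with suitably chosen initial portfolios. These portfolios are nonnegative, depend only on $C$, $q$ and the small lenders' portfolios, and sum to at most $7\cdot\mathbf 1$.*

We prove these lemmas in Appendices C and D.

**Theorem 4.5.** *For all $m,n\ge1$,*
$$W(m,n)=\Theta\bigl(m(1+\log\min\{m,n\})\bigr),$$
*with absolute constants. The lower bound holds even for full-step trajectories that converge to $\boldsymbol s^*$.*

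*Proof.* Theorem 3.5 gives the upper bound. For the lower bound, start the game above with $q=0$, and process the $N-1$ blocks of size at least $2$ in nondecreasing order of size.

When a block $C=A\cup A'$ is reached, the $N|A|$ carriers of the borrowers in $A$ hold $b+e_A$, and likewise for $A'$. Focus on $C$ by Lemma 4.4. Then pair the two groups of carriers and apply Lemma 4.3 to each pair. All these carriers now hold $b+e_C$. Also $q=b+e_C\le\mathbf 1$, so the next block can be processed.

This procedure determines the helpers' initial portfolios without reference to the idle lender. Initially, the carriers lend $2N$ to each borrower and the helpers lend at most $7(N-1)$. Let the idle lender supply the rest of each demand $9N$. Then the initial profile is feasible and has $q=0$, as required.

Each of the $K$ levels of the tree has $N^2/2$ pairs. By (5),
$$V(\boldsymbol s^0)\ge K\cdot\frac{N^2}2\cdot\frac M{16}=\frac{KM}{288}\,D.$$
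Since $K+2\le N+1$, the game has at most $M+2N^2$ lenders.

Given $m\ge16$ and $n\ge2$, choose
$$K=\bigl\lfloor\log_2\min\{n,\sqrt m/2\}\bigr\rfloor,\qquad M=4\lfloor m/8\rfloor.$$
Then $K\ge1$, $M\ge m/4$ and $M+2N^2\le m$. Add empty lenders that do not move until there are $m$ lenders. To obtain $n$ borrowers, split one borrower into several, dividing its demand and all its loans in the same proportions. By Lemma 2.1, these proportions persist and turnover is unchanged. Hence $W(m,n)\ge Km/1152$. Together with the bound $W(m,n)\ge m/4$ from Proposition 4.2, this proves the lower bound for all $m$ and $n$.

Finally, any finite trajectory can be continued in round-robin order. It then converges to $\boldsymbol s^*$ by Corollary 3.7. ∎

### 4.3 Random Order

Uniformly random order reduces the dependence on $m$ to a logarithm, whatever the budgets are. With full steps, no rule for choosing the order has a better guarantee by more than a constant factor.

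**Proposition 4.6.**

*(a) Suppose that the initial profile is in the corridor, the step size is a constant $\alpha\in(0,1]$, and the moving lenders are drawn independently and uniformly. Then $\mathbb E[T]\le8D(1+\ln m)$.*

*(b) If $c_i\ge D/2$ for all $i$, every full-step trajectory from $\boldsymbol s^0=0$ that converges to $\boldsymbol s^*$ has $T\ge\frac D2\log_2(m+1)$.*

We prove this in Appendix E.

## 5 Conclusion

For asynchronous best responses that start in the corridor, the worst-case turnover of a lending game is $\Theta(m(1+\log\min\{m,n\}))$ times the total demand. The same expression gives the worst-case demand-weighted variation of the rates, measured in corridor widths. Although the equilibrium does not depend on the order of moves, the cost of reaching it does: the guarantee is logarithmic in $m$ under uniformly random order, while round-robin order can already cost a linear amount.

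Our superlinear lower bound uses a specially chosen initial profile and schedule. We do not know whether round-robin order alone can produce it. The exact worst case for the eager dynamics of [15], to which Theorem 3.5 applies, also remains open.

## A Proof of Lemma 3.2

Partition $[0,1]$ into consecutive intervals of lengths $w_j$, ordered from the highest-ranked borrower to the lowest. Identify vectors with step functions, and sets of borrowers with unions of intervals.

On nonempty sequences, $\nu$ is obtained by drawing $\ell$ independent uniform points, weighting the outcome by $1/\ell$, and summing over $\ell\ge1$. If the smallest point is $u$, then
$$F_J^\sigma(f)=g(u):=\int_0^uf(v)\,dv-uf(u).$$
Under this measure, the smallest point has density $\sum_{\ell\ge1}(1-u)^{\ell-1}=1/u$. Hence
$$\|F^\sigma(f)\|=|\bar f|+\int_0^1\frac{|g(u)|}u\,du,\qquad H^\sigma(f)=\int_0^1\frac{g(u)}u\,du.\tag{6}$$

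**(a)** Let $P(u)=\frac1u\int_0^uf$. Then $P(1)=\bar f$, $f=P-g/u$, and $P'=-g/u^2$ almost everywhere. Therefore
$$f(u)=\bar f+\int_u^1\frac{g(v)}{v^2}\,dv-\frac{g(u)}u.$$
Taking absolute values and integrating gives
$$|f|_1\le|\bar f|+2\int_0^1\frac{|g(u)|}u\,du\le2\|F^\sigma(f)\|.$$

**(b)** Each of $F(z)$, $F^\sigma(z)$, $H(z)$ and $H^\sigma(z)$ is the integral over $t\ge0$ of its value at $\mathbf 1_{\{z>t\}}$. By the triangle inequality, it suffices to treat $z=\mathbf 1_E$ with $\varepsilon=w(E)>0$. Put
$$e(u)=|E\cap[0,u]|,\qquad \rho(u)=\varepsilon-e(u),\qquad \beta(u)=u-e(u).$$
Then $g(u)=e(u)-u\mathbf 1_E(u)$. By (6) and Fubini's theorem,
$$H^\sigma(\mathbf 1_E)=\int_E\ln\frac1v\,dv-\varepsilon.$$
On the other hand,
$$H(\mathbf 1_E)=\eta(\varepsilon)=\int_0^\varepsilon\ln\frac1t\,dt-\varepsilon=\int_E\ln\frac1{e(v)}\,dv-\varepsilon.$$
Thus
$$\Lambda:=H(\mathbf 1_E)-H^\sigma(\mathbf 1_E)=\int_E\ln\frac v{e(v)}\,dv.$$

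The empty sequence contributes nothing to $\|F(\mathbf 1_E)-F^\sigma(\mathbf 1_E)\|$. We divide the other contributions according to the smallest point $u$.

If $u\in E$, then $F_J=0$ and $F^\sigma_J=e(u)-u$. This case contributes
$$\int_E\Bigl(1-\frac{e(u)}u\Bigr)du\le\Lambda,$$
because $1-t\le\ln(1/t)$.

If $u\notin E$, then $F_J^\sigma=e(u)$. The outcomes in which all points avoid $E$ have density
$$\sum_{\ell\ge1}(1-u-\rho(u))^{\ell-1}=\frac1{u+\rho(u)}.$$
For these, $F_J=\varepsilon$ and the absolute difference is $\rho(u)$. The remaining outcomes have density
$$\frac1u-\frac1{u+\rho(u)}=\frac{\rho(u)}{u(u+\rho(u))}.$$
For these, $F_J=0$ and the absolute difference is $e(u)\le u$. So the case $u\notin E$ contributes at most $2\int_{[0,1]\setminus E}\rho(u)/(u+\rho(u))\,du$.

Now $u+\rho(u)=\varepsilon+\beta(u)$, $\rho(u)=|E\cap(u,1]|$, and $\beta'=1-\mathbf 1_E$ almost everywhere. By Fubini's theorem,
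$$\begin{aligned}
\int_{[0,1]\setminus E}\frac{\rho(u)}{u+\rho(u)}\,du
&=\int_E\int_{[0,v]\setminus E}\frac{du}{\varepsilon+\beta(u)}\,dv\\
&=\int_E\ln\Bigl(1+\frac{\beta(v)}\varepsilon\Bigr)dv\\
&\le\int_E\ln\Bigl(1+\frac{\beta(v)}{e(v)}\Bigr)dv=\Lambda.
\end{aligned}$$
The two cases together contribute at most $3\Lambda$. ∎

## B Proof of Lemma 3.3

**Convexity.** Let $z=(1-\alpha)z'+\alpha z''$ with $z',z''\ge0$ and $\alpha\in[0,1]$, and let $\sigma$ sort $z$. Then $F(z)=(1-\alpha)F^\sigma(z')+\alpha F^\sigma(z'')$, and likewise for $H$. Lemma 3.2(b) gives
$$\|F(z)-(1-\alpha)F(z')-\alpha F(z'')\|\le3\bigl((1-\alpha)H(z')+\alpha H(z'')-H(z)\bigr).$$
In particular, $H$ is convex. Applying this inequality to both arguments, together with the triangle inequality, shows that
$$(y,z)\mapsto\|F(y)-F(z)\|+3H(y)+3H(z)$$
is convex. Each index lies in $m$ pairs, so $G+3m\sum_kH(z_k)$ is convex. Hence so is $\Psi$.

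**Monotonicity.** Let $E'\subseteq E$ have weights $0<\varepsilon'\le\varepsilon$. By (1) and (2),
$$\begin{aligned}
\|F(\mathbf 1_E)-F(\mathbf 1_{E'})\|
&=(\varepsilon-\varepsilon')\Bigl(1+\ln\frac1\varepsilon\Bigr)+\varepsilon'\ln\frac\varepsilon{\varepsilon'}\\
&=\eta(\varepsilon)-\eta(\varepsilon')+(\varepsilon-\varepsilon')+2\varepsilon'\ln\frac\varepsilon{\varepsilon'}\\
&\le\eta(\varepsilon)-\eta(\varepsilon')+3(\varepsilon-\varepsilon').
\end{aligned}$$
The final bound also holds when $E'=\emptyset$. Integrating over level sets gives, for $0\le z'\le z$,
$$\|F(z)-F(z')\|\le\bigl(H(z)+3\bar z\bigr)-\bigl(H(z')+3\bar z'\bigr).$$
Thus $G+m\sum_k(H(z_k)+3\bar z_k)$ is nondecreasing in each argument. The rest of $\Psi$ is
$$(2m+6)\sum_k\bigl(H(z_k)+\bar z_k\bigr)+\sum_k\bar z_k.$$
Its first sum is nondecreasing by (3), because $\eta(t)+t$ is nondecreasing on $[0,1]$. Its second sum decreases by exactly $|z-z'|_1$ when $z$ is replaced by $z'$.

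Finally, every coordinate of $(x_0^+,x_1,\dots,x_m)$ is convex in $\boldsymbol s$. Composition with a nondecreasing convex function preserves convexity. ∎

## C Proof of Lemma 4.3

Let $f=(e_A-e_{A'})/2$. Its entries are $\pm1/|C|$ on $C$ and $0$ elsewhere, so $\sum_j|f_j|=1$. Call the two carriers $u$ and $v$. We maintain the form
$$q=b+e_C+\delta_0f,\qquad s_u=b+e_C+\delta_uf,\qquad s_v=b+e_C+\delta_vf,$$
with $s_i=c\,e_C+\delta_if$ and $|\delta_i|\le c$ for each small lender. Initially $\delta_u=1$, $\delta_v=-1$, and all other coefficients are $0$.

A carrier averages its coefficient with $\delta_0$. For a small lender, put $\tau=(\delta_0+\delta_i)/2$, so that
$$\frac{q+s_i}2=\frac b2+\frac{1+c}2\,e_C+\tau f.$$
Subtract from each coordinate the positive number
$$\mu=\frac1{2N}+\frac{1-c}{2|C|}+\frac{(|\tau|-c)^+}{|C|}$$
and take positive parts. The result is $c\,e_C+\tau'f$, where $\tau'$ is the point of $[-c,c]$ nearest to $\tau$. Its entries sum to $c$, so it is the best response by Lemma 2.1.

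Thus every move preserves the stated form and the sum of the coefficients. Its turnover is the absolute change in $\delta_0$. Recall that $c=1/(2M)\le1/8$, and use the following six phases.

1. Carrier $u$ moves, giving $\delta_0=\delta_u=1/2$.
2. Half of the small lenders move once each. Before each move, $\delta_0\ge1/4\ge2c$, so each reaches $+c$. Afterwards $\delta_0=1/4$.
3. Carrier $v$ moves, giving $\delta_0=\delta_v=-3/8$.
4. The other small lenders move once each. Before each move, $\delta_0\le-1/8-c\le-2c$, so each reaches $-c$. Afterwards $\delta_0=-1/8$.
5. Carriers $u$ and $v$ alternate, and we pass to the limit. Since $\delta_0+\delta_u+\delta_v=0$, all three coefficients tend to $0$ by Lemma 4.1.
6. The small lenders move in round-robin order, and we pass to the limit. We number them so that those at $+c$ have the numbers $M/4+1,\dots,3M/4$.

In the last phase, all coefficients stay in $[-c,c]$, so every move is an exact averaging. By Lemma 4.1, all coefficients tend to $0$, which is the required final profile. The turnover of this phase is at least
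$$2c\Bigl(\sum_{k=M/4+1}^{M/2}k-\sum_{k=1}^{M/4}k\Bigr)=\frac{cM^2}8=\frac M{16}.\qquad∎$$

## D Proof of Lemma 4.4

Let $R$ be the sum of the small lenders' portfolios. Their budgets total $1/2$, so $0\le R\le\frac12\mathbf 1$. Put
$$q^\circ=\mathbf 1+b+\tfrac32e_C-R.$$
Its entries lie in $[1/2,9/4]$. Give the first helper the portfolio $2q^\circ-q$, whose entries lie in $[0,9/2]$. Its move changes the unmet demand to $q^\circ$.

Next, let the small lenders move in round-robin order, and pass to the limit. Their moves preserve the sum $q+R=\mathbf 1+b+\frac32e_C$. The profile in which each of them holds $c\,e_C$ and $q=\mathbf 1+b+e_C$ has this sum. In that profile each of them plays a best response, with
$$\mu=\frac12+\frac1{2N}+\frac{1-c}{2|C|}.$$
By Corollary 3.7, it is the limit.

Now $q\le2\cdot\mathbf 1$. Let $K$ helpers with empty portfolios move once each. Each halves $q$, so afterwards $0\le q\le2b$. Give the last helper the portfolio $2(b+e_C)-q$, whose entries lie in $[0,2]$. Its move makes $q=b+e_C$, and the profile is focused on $C$. The helpers' initial portfolios sum to at most $9/2+2\le7$ in each coordinate. ∎

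## E Proof of Proposition 4.6

**(a)** Let $\gamma=Q(\boldsymbol s)-Q(\boldsymbol s^*)$, which is at most $1$ in the corridor. Let $y_i$ be the normalised best response of lender $i$, and let $\gamma_i$ be the decrease in $Q$ caused by its full step. As a function of $x_i$, the quantity $Q$ equals $2|x_i-a/2|_2^2$ plus a constant, with $a$ as in Lemma 2.1. Since $y_i$ is the projection of $a/2$,
$$\gamma\ge\gamma_i\ge2|y_i-x_i|_2^2\ge|y_i-x_i|_1^2.\tag{7}$$

Put $v_i=x_i^*-x_i$. With the inner product weighted by $w$,
$$-\gamma=\sum_{i\in L}\bigl(2\langle x_i-x_0,v_i\rangle+|v_i|_2^2\bigr)+\Bigl|\sum_{i\in L}v_i\Bigr|_2^2.$$
The feasible unilateral change from $x_i$ to $x_i+v_i/2$ changes $Q$ by half of the $i$-th summand. Hence $\sum_i\gamma_i\ge\gamma/2$. By convexity, a step of size $\alpha$ decreases $Q$ by at least $\alpha\gamma_i$. The expected value of $\gamma$ at time $t$ is therefore at most $e^{-\alpha t/(2m)}$.

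By (7) and Jensen's inequality, step $t$ contributes at most $\alpha e^{-\alpha t/(4m)}$ to $\mathbb E[T]/D$. Let $t_0=\lceil(4m/\alpha)\ln m\rceil$. The steps from $t_0$ onwards contribute at most
$$\frac{\alpha/m}{1-e^{-\alpha/(4m)}}\le\frac\alpha m\Bigl(1+\frac{4m}\alpha\Bigr)\le5.$$

For the earlier steps, use
$$\alpha|y_i-x_i|_1\le2\alpha\bar x_i+\alpha(\bar y_i-\bar x_i).$$
The first term has expectation at most $2\alpha/m$, since $\sum_{i\in L}\bar x_i\le1$. The second term is the change in $\sum_{i\in L}\bar x_i$, so its sum over time is at most $1$. Altogether,
$$\mathbb E[T]/D\le\frac{2\alpha t_0}m+6\le8\ln m+8.$$

**(b)** All vectors $x_k$ remain constant across borrowers, and each step averages two of the numbers $\bar x_0,\dots,\bar x_m$. Their entropy $\sum_k\eta(\bar x_k)$ starts at $0$ and tends to $\ln(m+1)$.

Averaging $t+\delta$ and $t-\delta$, where $0\le\delta\le t$, has turnover $D\delta$. It raises the entropy by $2\eta(t)-\eta(t+\delta)-\eta(t-\delta)$. This expression is convex in $\delta$, vanishes at $\delta=0$, and equals $2t\ln2$ at $\delta=t$. It is therefore at most $2\delta\ln2$. Summing over all steps gives $\ln(m+1)\le(2\ln2)\,T/D$. ∎
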